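# A Counting Proof of the Runtime Bound for the (1+1) Evolution Strategy with the 1/5-Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jägersküpper analyzed the (1+1) Evolution Strategy ((1+1) ES) on functions $f:\mathbb R^n\to\mathbb R$ that increase strictly with the distance from the optimum. With Gauss mutations, a 1/5-rule applied after every $\Theta(n)$ steps, and an initial scaling factor of the order of the initial distance divided by $n$, he showed that reducing the distance by a factor $2^t$ takes $\Theta(tn)$ expected steps for $t\in\mathrm{poly}(n)$.

We give a short, self-contained proof. The upper bound rests on one property of a phase, which depends only on the random numbers drawn in it. Everything after that is a deterministic count and a union bound. The result is asymptotic in $n$, like the original, and holds for all $t\ge1$. The proof also gives an exponential tail bound and an upper bound for every initial scaling factor. The lower bound holds for any adaptation of isotropic mutations when $n\ge4$.

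**Keywords:** Evolution Strategies, 1/5-Rule, Continuous Search Space, Expected Runtime, Mutation Adaptation

## 1 Introduction

A method that minimizes $f:\mathbb R^n\to\mathbb R$ by comparing function values has to find the right length for its moves. Long moves are almost always rejected, short ones gain little, and the right length shrinks as the optimum comes closer. Rechenberg's 1/5-rule [12] lengthens the mutations when at least a fifth of the recent ones were accepted, and shortens them otherwise. The resulting feedback between position and mutation length is the main obstacle in a runtime analysis.

Jägersküpper [8] was the first to overcome it. His proof computes the distribution of the one-step gain from areas of spherical caps. It then studies single observation phases, treats runs of doublings and runs of halvings separately, and obtains the expectation by a restart argument. His journal paper [9] develops this analysis further, with bounds that hold with overwhelming probability.

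Later work has mostly concerned a different rule, which changes the mutation length after every step. For that rule, Auger and Hansen [2] prove linear convergence through the stability of a Markov chain. Akimoto, Auger, and Glasmachers [1] obtain the order of the expected runtime on the sphere function. They use a tuned potential, a limit theorem for the success probability, and a drift theorem for truncated processes. He [6] reaches general smooth functions with a Gaussian coupling and a supermartingale. These results do not cover the rule with observation phases, which is the subject here.

### The Scenario

We consider any $f$ with a point $\mathbf o$ such that $|\mathbf x-\mathbf o|<|\mathbf y-\mathbf o|$ implies $f(\mathbf x)<f(\mathbf y)$. After a translation, $\mathbf o$ is the origin. The (1+1) ES starts at $\mathbf c_0\ne\mathbf o$, and step $k=1,2,\dots$ runs as follows.

1. Draw a mutation vector $\mathbf m_k$.
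2. If $f(\mathbf c_{k-1}+\mathbf m_k)\le f(\mathbf c_{k-1})$, the step is *successful* and $\mathbf c_k:=\mathbf c_{k-1}+\mathbf m_k$. Otherwise $\mathbf c_k:=\mathbf c_{k-1}$.

Put $r_k:=|\mathbf c_k|$. For a real number $t\ge1$, the *runtime* is
$$T:=\min\{k: r_k\le 2^{-t}r_0\}.$$

**Definition 1.** The mutations are *isotropic* if $\mathbf m_k=\ell_k\mathbf u_k$ with $\ell_k\ge0$, where $\mathbf u_k$, given everything before step $k$, is uniform on the unit sphere. They are *Gauss mutations* if $\mathbf m_k=s\,\mathbf z_k$, where the $\mathbf z_k$ are independent standard normal vectors and $s>0$ is the current *scaling factor*.

Gauss mutations are isotropic because the standard normal distribution is invariant under rotations.

**Definition 2.** Fix constants $0<p<1/2$, $a,b>1$, and $\kappa\ge1$. The run is divided into *phases* whose lengths are set in advance and lie between $n/\kappa$ and $\kappa n$. The scaling factor is constant during a phase. After a phase of length $L$, the *$p$-rule* multiplies it by $a$ if at least $pL$ steps were successful, and divides it by $b$ otherwise.

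The main theorem of [8] is stated for $p=1/5$, $a=b=2$, and $\kappa=1$. Definition 2 also includes the other thresholds, factors, and phase lengths mentioned there.

### Results

Theorem 1 gives $\mathrm E[T]\ge t(n-3)/4$ for $n\ge4$ and any isotropic mutations. Theorem 2 concerns Gauss mutations with the $p$-rule and initial scaling factor $s_1$. For sufficiently large $n$ it gives
$$\mathrm E[T]=O\big(n\,(t+|\log(ns_1/r_0)|)\big),$$
together with a tail bound. For $r_0/s_1=\Theta(n)$ this yields $\mathrm E[T]=\Theta(tn)$. That is the main theorem of [8], without its restriction $t\in\mathrm{poly}(n)$.

The simplification comes from removing the feedback from the probabilistic part of the proof. We call a phase *typical* if its random numbers pass a test that mentions neither the distance nor the scaling factor. Phases are therefore typical independently of each other. Whatever the scaling factor is, a typical phase either reduces the distance by a constant fraction or moves the scaling factor in the right direction. Before time $T$ the first can happen only $O(t)$ times, and the second can only undo an initial error or the effect of other phases. So a long run must contain many atypical phases.

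No cap areas, limit distributions, case analysis of runs of phases, drift theorems, or stopping theorems are needed. Beyond standard facts about normal variables, we use only the inequalities of Markov and Hoeffding.

Several ingredients have earlier sources.

- Describing a step by one normal coordinate and a squared length is classical (see [3, 1]).
- The distinction between small, suitable, and large scaling factors is in [8].
- The logarithmic measure of a wrong scaling factor is part of the potentials in [1, 6].
- Counting good and bad iterations along each realization is the method of Gratton et al. [5] and of Cartis and Scheinberg [4] for other adaptive algorithms.
- The lower bound uses Jägersküpper's comparison with an exact line search [10], as does [1], and an expectation that also appears in [11]. We claim no new idea for it.

The contribution is the state-independent test of Definition 3 and the short proof of the upper bound that it permits.

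### Notions and Notations

We write $|\cdot|$ for the Euclidean norm, $\log$ for the binary logarithm, and $Q(x)$ for the probability that a standard normal variable exceeds $x$. The vector $\mathbf Z=(Z_1,\dots,Z_n)$ is standard normal. A *constant* depends only on $p,a,b,\kappa$.

Hoeffding's inequality [7] is used in this form: a binomial variable with $L$ trials differs from its mean by at least $\theta L$ with probability at most $2e^{-2\theta^2L}$.

## 2 One-Step Behavior

By the assumption on $f$, a mutant strictly closer to the origin is accepted, and one strictly farther away is rejected. Hence
$$r_k=\min\{r_{k-1},\,|\mathbf c_{k-1}+\mathbf m_k|\}.$$
Let $\mathbf e_k:=-\mathbf c_{k-1}/r_{k-1}$ be the direction towards the optimum in step $k$.

**Lemma 1.** *For $n\ge4$ and isotropic mutations, $r_k>0$ almost surely, and $\mathrm E[r_0^2/r_k^2]\le e^{k/(n-3)}$.*

*Proof.* Suppose $r_{k-1}>0$. The point $\mathbf c_k$ lies on the line through $\mathbf c_{k-1}$ with direction $\mathbf u_k$. So
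$$r_k^2\ge r_{k-1}^2\big(1-\langle \mathbf u_k,\mathbf e_k\rangle^2\big),$$
which is positive almost surely. Given the past, $\langle \mathbf u_k,\mathbf e_k\rangle$ is distributed like $Z_1/|\mathbf Z|$. The conditional expectation of $r_{k-1}^2/r_k^2$ is therefore at most
$$\mathrm E\left[1+\frac{Z_1^2}{Z_2^2+\dots+Z_n^2}\right]=1+\frac1{n-3},$$
since the reciprocal of a $\chi^2$ variable with $d\ge3$ degrees of freedom has mean $1/(d-2)$. Induction on $k$ finishes the proof. ∎

For Gauss mutations, put
$$g_k:=\langle\mathbf z_k,\mathbf e_k\rangle,\qquad w_k:=|\mathbf z_k|^2/n .$$
Expanding the square gives
$$r_{k-1}^2-|\mathbf c_{k-1}+s\mathbf z_k|^2=2s\,r_{k-1}\,g_k-ns^2w_k. \tag{1}$$
Given $\mathbf z_1,\dots,\mathbf z_{k-1}$, the unit vector $\mathbf e_k$ is fixed. By rotation invariance, $(g_k,w_k)$ then has the law of $(Z_1,|\mathbf Z|^2/n)$. This law does not depend on the past, so *the pairs $(g_k,w_k)$, $k\ge1$, are independent and identically distributed.*

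## 3 Multi-Step Behavior and Expected Runtime

The lower bound follows directly from Lemma 1.

**Theorem 1.** *In the scenario above, let $n\ge4$ and $t\ge1$. For any adaptation of isotropic mutations, $\mathrm E[T]\ge t(n-3)/4$.*

*Proof.* Let $k:=\lfloor t(n-3)/2\rfloor$. By Markov's inequality and Lemma 1,
$$\mathrm P\{T\le k\}=\mathrm P\{r_0^2/r_k^2\ge4^t\}\le(\sqrt e/4)^t\le1/2 .$$
Thus $\mathrm E[T]\ge(k+1)/2\ge t(n-3)/4$. ∎

From now on we consider Gauss mutations with the $p$-rule. Since $Q$ decreases continuously from $Q(0)=1/2$ to $0$, we can fix a constant $\beta\ge\max\{a,b\}$ with
$$Q(2/\beta)>p>Q(\beta/4).$$
For $p=1/5$ and $a=b=2$, the value $\beta=4$ works. Put $\delta:=Q(3\beta)/(2\kappa)$, so that $0<\delta<1/4$.

**Definition 3.** For a phase of length $L$, let $H(x)$ be the number of its steps with $g_k>x$. The phase is *typical* if $1/2\le w_k\le2$ in all its steps and
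$$H(2/\beta)\ge pL,\qquad H(\beta/4)<pL,\qquad H(3\beta)\ge\delta n .$$

**Lemma 2.** *The phases are typical independently of each other. There is a constant $\gamma>0$ such that, for all sufficiently large $n$, each phase is atypical with probability at most $e^{-\gamma n}$.*

*Proof.* Different phases involve disjoint, fixed blocks of the independent pairs $(g_k,w_k)$. This gives the first claim.

The count $H(x)$ is binomial with mean $Q(x)L$, and $\delta n\le Q(3\beta)L/2$. So each of the three conditions on $H$ can fail only if the count differs from its mean by at least $\theta L$, where
$$\theta:=\min\{Q(2/\beta)-p,\ p-Q(\beta/4),\ Q(3\beta)/2\}>0 .$$
By Hoeffding's inequality, the probability that any of them fails is at most $6e^{-2\theta^2n/\kappa}$.

Next, $\mathrm E[e^{xnw_k}]=(1-2x)^{-n/2}$ for $x<1/2$. Markov's inequality with $x=1/4$ and $x=-1/2$ gives
$$\mathrm P\{w_k>2\}\le(2/e)^{n/2},\qquad \mathrm P\{w_k<1/2\}\le(\sqrt e/2)^{n/2}.$$
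Both bases are less than $1$, and a union bound over the at most $\kappa n$ steps completes the proof. ∎

Let $d_i$ be the distance from the optimum at the start of phase $i$, and let $s_i$ be the scaling factor used in that phase. Put
$$\sigma_i:=ns_i/d_i .$$
We call phase $i$

- *productive* if $d_{i+1}^2\le(1-\delta)\,d_i^2$;
- *corrective* if either $\sigma_i<1/\beta$ and $s_{i+1}=as_i$, or $\sigma_i>\beta$ and $s_{i+1}=s_i/b$.

The next lemma is deterministic.

**Lemma 3.** *Every typical phase is productive or corrective.*

*Proof.* Let phase $i$ be typical and not productive, and write $d=d_i$ and $\sigma=\sigma_i$. Since $\delta<1/4$, we have $d/2\le r_{k-1}\le d$ in every step $k$ of the phase. Multiplied by $n/d^2$, the quantity in (1) becomes
$$D_k=\sigma\,(q_kg_k-\sigma w_k),\qquad\text{where } q_k:=2r_{k-1}/d\in[1,2]\text{ and }w_k\in[1/2,2].$$
If $D_k>0$, step $k$ is successful and lowers the squared distance by $D_kd^2/n$. If $D_k<0$, it is unsuccessful.

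*Case $\sigma<1/\beta$.* Every step with $g_k>2/\beta$ has $D_k\ge\sigma(g_k-2\sigma)>0$. There are thus at least $H(2/\beta)\ge pL$ successes, and the phase is corrective.

*Case $\sigma>\beta$.* Every successful step has $q_kg_k\ge\sigma w_k$, hence $g_k\ge\sigma/4>\beta/4$. There are thus at most $H(\beta/4)<pL$ successes, and the phase is corrective.

*Case $1/\beta\le\sigma\le\beta$.* Every step with $g_k>3\beta$ has $D_k\ge\sigma(3\beta-2\sigma)\ge\sigma\beta\ge1$. At least $\delta n$ steps therefore lower the squared distance by at least $d^2/n$ each. This makes the phase productive, so the case cannot occur. ∎

It remains to count the phases.

**Theorem 2.** *In the scenario above, use Gauss mutations with the $p$-rule. There are constants $n_0,K,\lambda>0$ such that the following holds for all $n\ge n_0$, $t\ge1$, $\mathbf c_0\ne\mathbf o$, and $s_1>0$. With $y_1:=|\log(ns_1/r_0)|$,*
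$$\mathrm P\{T>\kappa nN\}\le e^{-\lambda nN}\quad\text{for every integer }N\ge K(t+y_1),$$
*and*
$$t(n-3)/4\ \le\ \mathrm E[T]\ \le\ \kappa n\,\big(K(t+y_1)+2\big).$$
*In particular, $r_0/s_1=\Theta(n)$ implies $\mathrm E[T]=\Theta(tn)$.*

*Proof.* Let $\mu:=\log\min\{a,b\}$, $M:=\log\max\{a,b\}$, and $y_i:=|\log\sigma_i|$. We have
$$\log\sigma_{i+1}=\log\sigma_i+\log(s_{i+1}/s_i)+\log(d_i/d_{i+1}).$$
The middle term has absolute value between $\mu$ and $M$. In a corrective phase its sign is opposite to that of $\log\sigma_i$, and $y_i>\log\beta\ge M$. Hence
$$y_{i+1}\le y_i+\log(d_i/d_{i+1})+\begin{cases}-\mu&\text{if phase $i$ is corrective,}\\ +M&\text{otherwise.}\end{cases}\tag{2}$$

Suppose $T>\kappa nN$, and let $B$ be the number of atypical phases among the first $N$. These $N$ phases take at most $\kappa nN$ steps, so $d_{N+1}>2^{-t}d_1$. Consequently their terms $\log(d_i/d_{i+1})$ sum to less than $t$. Also, at most $2t/\delta$ of them are productive, because $(1-\delta)^{2t/\delta}\le e^{-2t}<4^{-t}$. By Lemma 3, at most $B+2t/\delta$ of them are not corrective. Summing (2) gives
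$$0\le y_{N+1}\le y_1+t-\mu N+(\mu+M)(B+2t/\delta).$$
Put
$$K:=\frac2\mu\Big(1+\frac{2(\mu+M)}\delta\Big),\qquad \eta:=\frac{\mu}{2(\mu+M)}.$$
For $N\ge K(t+y_1)$, the last inequality implies $(\mu+M)B\ge\mu N/2$, that is, $B\ge\eta N$.

There are at most $2^N$ ways to choose $\lceil\eta N\rceil$ of the first $N$ phases. Lemma 2 and a union bound therefore yield
$$\mathrm P\{T>\kappa nN\}\le2^Ne^{-\gamma\eta nN}\le e^{-\lambda nN}\le 2^{-N}.$$
Here $\lambda:=\gamma\eta/2$, and $n_0\ge4$ is so large that Lemma 2 applies and $e^{\lambda n_0}\ge2$.

Finally, with $N_0:=\lceil K(t+y_1)\rceil\ge1$,
$$\mathrm E[T]\le\kappa n\sum_{N\ge0}\mathrm P\{T>\kappa nN\}\le\kappa n\Big(N_0+\sum_{N\ge N_0}2^{-N}\Big)\le\kappa n\,(N_0+1).$$
The lower bound is Theorem 1. If $r_0/s_1=\Theta(n)$, then $y_1=O(1)$, and both bounds are $\Theta(tn)$. ∎

## 4 Conclusion

The upper bound of [8] follows from the expansion (1), three binomial counts with a bound on the mutation lengths, and the telescoping sum of (2). The proof also shows why the value $1/5$ does not affect the order of the runtime: the threshold only has to lie strictly between $Q(\infty)=0$ and $Q(0)=1/2$.

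The constants were chosen for brevity, and the resulting $K$ and $n_0$ are far too large to be of numerical use. The argument relies on phases of length $\Theta(n)$ and on $f$ being monotone in the distance. It does not replace the analyses of the per-step rule or of more general functions in [1, 2, 6, 11].
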